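# Buffered Probability as the Limit of Efficient Classification under Sparse Parity Hardness

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we determine what an efficient learner can guarantee when some hyperplane has approximately a given loss distribution. The distribution may be any $Z\in L^p$ with nonpositive mean, and the approximation is in the Wasserstein distance of order $p$, where $1\le p<2$. The soft margin SVM, followed by a shift of its intercept, guarantees an error rate arbitrarily close to one half of the Buffered Probability of Exceedance (bPOE) of $Z$. We prove that nothing smaller can be guaranteed, however small the positive approximation error, even by learners that may output any classifier. The lower bound is unconditional for polynomial statistical query learners. It holds for all polynomial-time learners if learning $k$-sparse parities of $d$ bits with constant noise requires time $d^{\Omega(k)}$. It covers every nonnegative margin threshold.

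Under the same assumption, we characterize the continuous nonnegative surrogate losses of growth order below two, convex or not, whose minimum is an efficiently attainable error bound. They are those that lie above half of a rescaled hinge. The proofs rest on a fact about the discrete cube: up to a small Wasserstein error of order $p<2$, a polynomial of degree $o(k)$ in $k$ bits can have any two distributions with equal means on the even and the odd points.

**Keywords:** Support Vector Machines, Buffered Probability of Exceedance, Improper Learning, Statistical Queries, Surrogate Losses

## 1. Introduction

The soft margin Support Vector Machine (C-SVM) of Cortes and Vapnik (1995) replaces the misclassification rate by the hinge loss. This makes training tractable, but it allows a few badly misclassified points to outweigh many correct ones. Truncated losses and nonlinear classifiers are often proposed as remedies. It is natural to ask whether any efficient method has a better guarantee.

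Norton, Mafusalov and Uryasev (2017) supplied the quantity needed to make this question exact. They showed that the C-SVM minimizes the Buffered Probability of Exceedance (bPOE) of the loss distribution, and that its optimal value is itself a probability. At threshold zero, this probability counts the misclassified points together with a buffer of correctly classified points, taken just large enough to bring the average loss to zero.

In this paper, we show that this probability is a computational threshold. Suppose that some hyperplane has a loss distribution close to $Z$ in the Wasserstein distance $W_p$, where $1\le p<2$ and $E[Z]\le0$. Then the SVM guarantees an error rate of about one half of the bPOE of $Z$. Our main result is that no polynomial statistical query learner guarantees less. If sparse parities with noise are hard, then no polynomial-time learner does. There is no restriction on the form of the classifier, so the result applies to kernel machines, ensembles and neural networks.

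For example, let $Z=-1$ with probability $0.99$ and $Z=19$ otherwise. The hyperplane errs on about 1% of the data, while bPOE equals 20%. In the setting above, the best efficient guarantee is 10%.

Earlier work has approached the optimality of the SVM in two ways. The first restricts the method. Ben-David et al. (2012) showed that the hinge is optimal among convex losses, within a factor of two, for bounds in terms of margin error. Daniely et al. (2014) proved lower bounds for convex losses with arbitrary kernels.

The second proves that error below $1/2-\varepsilon$ is hard to attain even when some hyperplane has error $\varepsilon$. This is NP-hard if the output is a hyperplane (Guruswami and Raghavendra, 2009; Feldman et al., 2009) or a function of a bounded number of hyperplanes (Ghoshal and Saket, 2019). It holds for arbitrary outputs under average-case or lattice assumptions (Daniely, 2016; Tiegel, 2023). These statements constrain only the sign of the loss. They leave open whether a learner can beat the SVM when the size of the loss is also controlled. For bounded losses, nonlinear learners can indeed do so (Shalev-Shwartz et al., 2011; Birnbaum and Shalev-Shwartz, 2012).

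Like Daniely (2016), we use a parity as the label and low degree monomials as the features. The new ingredient is Theorem 1, which prescribes the distribution of a low degree polynomial on each parity class, subject only to equality of the means. With it, the whole tail counted by bPOE, buffer included, can be made unpredictable.

Section 2 reviews bPOE and fixes the learning models. Section 3 gives the guarantee of the SVM. Section 4 proves the theorem on polynomials. Section 5 states the optimality theorems, whose proofs are in Appendix A. Section 6 discusses non-convex losses and kernels.

## 2. bPOE, EC-SVM, Efficient Learners

In this section, we collect the definitions and known results that we use. On $\mathbb R^n$, $\|\cdot\|$ is the $\ell_1$, $\ell_2$ or $\ell_\infty$ norm, and $\|\cdot\|^*$ is its dual. For random variables, $\|Z\|_p=(E|Z|^p)^{1/p}$, and $W_p(Z,Z')$ is the infimum of $\|Z-Z'\|_p$ over all couplings.

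### 2.1 bPOE

Write $\bar p_z(Z)$ for the upper bPOE of an integrable $Z$ at threshold $z$. The following is from Mafusalov and Uryasev (2018) and Norton et al. (2017, Section 4.1).

**Property 1** *We have*
$$\bar p_z(Z)=\inf_{a\ge0}E[a(Z-z)+1]^+ .$$
*If $z\le E[Z]$, this equals one. If $z>E[Z]$ and $\beta=\bar p_z(Z)>0$, then the upper tail of $Z$ of probability $\beta$ has mean $z$. An atom is split if necessary.*

### 2.2 The EC-SVM

For examples $(X_i,y_i)\in\mathbb R^n\times\{-1,1\}$, the EC-SVM of Norton et al. (2017) is
$$\min_{w,b}\ \frac1N\sum_{i=1}^N\xi_i,\qquad \xi_i=\big[1-y_i(w^TX_i+b)+C\|w\|\big]^+ .\tag{1}$$
It minimizes bPOE, at threshold $-C$, of the *normalized loss* $-y(w^TX+b)/\|w\|$. We take $C\ge0$ rational. This is the convex range, where those authors prove equivalence with the C-SVM.

The error of an arbitrary classifier $h$ at margin $C$ is
$$\operatorname{err}_C(h)=P\big(h(X+\Delta)\ne y\text{ for some }\Delta\text{ with }\|\Delta\|^*\le C\big).$$
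For $C=0$, this is the misclassification rate. For a hyperplane, it is at most $P(y(w^TX+b)\le C\|w\|)$.

### 2.3 Learners and Sparse Parities

We consider distributions whose $n$ features are rationals of at most $n$ bits. A *polynomial-time learner* draws independent examples, runs in time polynomial in $n$, and returns a classifier that can be evaluated in polynomial time.

A *polynomial statistical query (SQ) learner* (Kearns, 1998) makes at most $n^s$ adaptive queries, for a constant $s$. Each query is a function $\psi(X,y)\in[-1,1]$, and the answer is any number within $n^{-s}$ of $E\psi$. The learner's computation and output are otherwise unrestricted.

Both kinds of learner may be randomized. A learner *attains* $e$ on a class of distributions if, for each member, its output has $\operatorname{err}_C(h)\le e$ with probability at least $2/3$.

For $I\subseteq\{1,\dots,d\}$, let $\chi_I(x)=\prod_{i\in I}x_i$. An *$\eta$-noisy example* of $\chi_I$ is a uniform $x\in\{-1,1\}^d$ with the label $\chi_I(x)$, flipped independently with probability $\eta$.

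**Assumption 1** *For every constant $\eta\in(0,1/2)$ there is $c>0$ such that the following holds for all sufficiently large constants $k$. No randomized algorithm with running time $O(d^{ck})$ recovers every set $I$ of size $k$ from $\eta$-noisy examples with probability at least $2/3$.*

This is the usual hardness assumption for sparse parities with noise. See Valiant (2015) for algorithms, and Klivans and Kothari (2014) for an application to halfspaces. We also use the theorem of Goldreich and Levin (1989).

**Property 2** *Given query access to $h:\{-1,1\}^d\to\{-1,1\}$, one can list $O(\varepsilon^{-2})$ sets in time polynomial in $d/\varepsilon$ so that, with probability at least $0.99$, the list contains every $I$ with $|E[h\chi_I]|\ge\varepsilon$.*

## 3. The Guarantee of the EC-SVM

In this section, we record that half of the EC-SVM objective is an attainable error rate. The argument is standard threshold rounding.

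**Proposition 1** *Fix $\varepsilon\in(0,1)$ and a bound $A$, where $A=\infty$ is allowed if $C=0$. There is a polynomial-time learner that, for every distribution, returns with probability at least $2/3$ a hyperplane with $\operatorname{err}_C\le v/2+\varepsilon$, where*
$$v=\inf_{\|w\|\le A,\ b}E\big[1-y(w^TX+b)+C\|w\|\big]^+ .$$

**Proof** Taking $w=0$ and $b=0$ shows that $v\le1$. Fix a feasible point with expected loss at most $v+\varepsilon/4$. By Markov's inequality, its average loss on a batch of $N$ examples is at most $v+\varepsilon/2$ with probability at least $\varepsilon/6$. On such a batch, solving the convex program (1) with $\|w\|\le A$ to accuracy $\varepsilon/2$ gives an objective value of at most $v+\varepsilon$. For $C=0$ and $A=\infty$, this is a linear program.

Now let $t$ be uniform on $[-1,1]$. The event $y_i(w^TX_i+b+t)\le C\|w\|$ implies $1+y_it\le\xi_i$, so it has probability at most $\xi_i/2$. The best shift $t$, found by sorting, therefore leaves at most a fraction $(v+\varepsilon)/2$ of margin errors in the batch.

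Repeat this on $\lceil18/\varepsilon\rceil$ batches, and keep the hyperplane with the fewest margin errors on its own batch. Some batch is as above with probability at least $0.95$. Margin error events are halfspaces in $(yX,y)$, so they have VC dimension at most $n+2$. For $N$ polynomial in $n/\varepsilon$, all their empirical frequencies are therefore accurate to $\varepsilon/2$, on every batch, with probability at least $0.9$. ■

## 4. Low Degree Polynomials and Parity

In this section, we prove the result on which the lower bounds rest. Fix $1\le p<2$. Every cube $\{-1,1\}^k$ carries the uniform measure, and $\chi$ denotes the product of all its coordinates. A *Boolean* function takes values in $\{-1,1\}$. Distances between functions are measured in $\|\cdot\|_p$.

**Theorem 1** *Let $1\le p<2$, and let $S_1,S_{-1}\in L^p$ be real random variables with equal means. For all $\delta>0$ and $\theta\in(0,1)$, there are $k\ge1/\theta$ and a real polynomial $f$ on $\{-1,1\}^k$, of degree at most $\theta k$, with the following property. For each $y\in\{-1,1\}$, the distribution of $f(x)$ given $\chi(x)=y$ is within $\delta$ of $S_y$ in $W_p$.*

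Neither the equality of means nor the bound on $p$ can be dropped. Degree below $k$ forces $E[\chi f]=0$, so the conditional means agree. Degree below $k/2$ forces the conditional second moments to agree as well, so the statement fails for $p=2$.

The proof constructs Boolean functions that are close to a low degree polynomial and also close to a polynomial containing only high degree monomials.

**Definition 1** *A pair $(\lambda,\mu)\in(0,1)^2$ is admissible if, for every $\varepsilon>0$, some Boolean function $h$ on some cube $\{-1,1\}^k$ is within $\varepsilon$ of both of the following:*

- *a polynomial whose monomials all have degree at most $\lambda k$;*
- *a polynomial whose monomials all have degree at least $\mu k$.*

For $p=2$, orthogonality would rule out $\lambda<\mu$. We first find a small gap for $p<2$, and then amplify it.

### 4.1 A Small Gap

Spans of low and high degree monomials in $L^p$ were studied by Mendel and Naor (2014) and by Eskenazis and Ivanisvili (2020). Our use of a complex noise parameter is in the spirit of the latter paper.

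**Proposition 2** *There is an admissible pair with $\lambda<\mu$.*

**Proof** For complex $z$, define on three bits
$$g_z(x)=\tfrac12\big(z(x_1+x_2+x_3)-z^3x_1x_2x_3\big).$$
Then $g_1$ is the majority function, and $\|g_z\|_2^2=(3|z|^2+|z|^6)/4$. For $z\ne0$, put
$$\Gamma(z)=\log\|g_z\|_2-\log\|g_z\|_p .$$
This function is continuous and takes values in $[0,\log\sqrt8]$. At $z=i$, the modulus $|g_z|$ equals $2$ with probability $1/4$ and $0$ otherwise. Hence $\Gamma(i)=(2/p-1)\log2>0$, and the average $\gamma$ of $\Gamma$ over the unit circle is positive.

Let $h=\prod_{j=1}^m g_1(x^j)$, with $m$ disjoint blocks $x^j$ of three bits, so that $k=3m$. We show that these functions, for large $m$, make the following pair admissible:
$$\lambda=\tfrac12+\tfrac{\gamma}{24},\qquad \mu=\tfrac12+\tfrac{\gamma}{12}.$$

*Low degree.* Choose a monomial of $h$ with probability equal to its squared coefficient. Its degree is a sum of $m$ independent variables, each equal to $1$ with probability $3/4$ and to $3$ otherwise. The mean is $k/2$, so the total weight above degree $\lambda k$ tends to zero. Truncation at that degree therefore approximates $h$ in $L^2$, and hence in $L^p$.

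*High degree.* Let $D=\lfloor\mu k\rfloor$, and let $p'$ be the exponent conjugate to $p$. By duality, the distance from $h$ to the span of the monomials of degree above $D$ is
$$\max\{E[hP]:\ \deg P\le D,\ \|P\|_{p'}\le1\}.$$
Fix such a $P$, and set $Q(z)=E[P\prod_jg_z(x^j)]$. This is a polynomial in $z$ of degree at most $D$, with $Q(1)=E[hP]$. Hölder's inequality and independence give $|Q(z)|\le\|g_z\|_p^m$.

Let $0<r<1$. The function $\zeta\mapsto\zeta^DQ(r/\zeta)$ is a polynomial, so the logarithm of its modulus is subharmonic. The Poisson inequality at $\zeta=r$ gives
$$\log|Q(1)|\le D\log\frac1r+\frac m{2\pi}\int_0^{2\pi}K_r(t)\log\|g_{re^{it}}\|_p\,dt,
\qquad K_r(t)=\frac{1-r^2}{|1-re^{it}|^2}.$$
The kernel $K_r$ has average one and is at least $(1-r)/2$. Since $\Gamma\ge0$, it follows that
$$\frac{\log|Q(1)|}{m}\le\Big(\frac32+\frac\gamma4\Big)\log\frac1r+\frac12\log\frac{3r^2+r^6}{4}-\frac{1-r}{2}\cdot\frac1{2\pi}\int_0^{2\pi}\Gamma(re^{it})\,dt .$$
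As $r\to1$, the right side equals
$$(1-r)\Big(\frac32+\frac\gamma4-\frac32-\frac\gamma2\Big)+o(1-r).$$
It is therefore negative for some $r$ that does not depend on $m$ or $P$. The distance thus tends to zero as $m\to\infty$. ■

### 4.2 Amplification of the Gap

Block composition multiplies both the highest and the lowest degree of a polynomial, a device familiar from the study of approximate degree (see Sherstov, 2013). We combine it with the series-parallel amplification scheme of Moore and Shannon (1956).

We will use the following estimate twice. Suppose that $e$ is Boolean, that $\|e-\tilde e\|_p\le\varepsilon'$, and that $x^1,\dots,x^m$ are disjoint blocks. Then, for every $J\subseteq\{1,\dots,m\}$,
$$\Big\|\prod_{j\in J}\tilde e(x^j)-\prod_{j\in J}e(x^j)\Big\|_p\le(1+\varepsilon')^m-1.\tag{2}$$
To see this, write $\tilde e=e+(\tilde e-e)$ and expand. The $L^p$ norms of independent factors multiply.

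**Proposition 3** *For all $\theta\in(0,1)$ and $\varepsilon>0$, there are $k$ and a Boolean function $h$ on $k$ bits such that both $h$ and $\chi h$ are within $\varepsilon$ of polynomials of degree at most $\theta k$.*

**Proof** We establish two rules for admissible pairs.

*If $(\lambda,\mu)$ is admissible, so is $(1-\mu,1-\lambda)$.* Indeed, multiplication by $\chi$ preserves norms, and it sends monomials of degree $j$ to monomials of degree $k-j$.

*If $(\lambda,\mu)$ and $(\lambda',\mu')$ are admissible, so is $(\lambda\lambda',\mu\mu')$.* First choose $F$ on $m$ bits for $(\lambda,\mu)$, with error $\varepsilon$. Then choose $h$ on $k$ bits for $(\lambda',\mu')$, with error $\varepsilon'$. Consider the Boolean function $F(h(x^1),\dots,h(x^m))$ on $mk$ bits.

Let $\tilde F,\tilde h$ be either the two low degree approximants or the two high degree approximants, with $\tilde F$ written in multilinear form. Since the blocks are disjoint, the monomials of $\tilde F(\tilde h(x^1),\dots,\tilde h(x^m))$ have degree at most $\lambda\lambda'mk$ in the first case and at least $\mu\mu'mk$ in the second.

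The high degree approximant of $h$ has mean zero, so $|Eh|\le\varepsilon'$. The vector $(h(x^j))_{j\le m}$ thus has density at most $(1+\varepsilon')^m$ with respect to the uniform measure. Replacing $F$ by $\tilde F$ therefore costs at most $(1+\varepsilon')^{m/p}\varepsilon$. By (2), replacing $h$ by $\tilde h$ then costs at most $(1+\varepsilon')^m-1$ times the sum of the absolute coefficients of $\tilde F$. As $\varepsilon'$ is chosen after $F$ and its approximants, the total can be made less than $2\varepsilon$. This proves the second rule.

Now take $\lambda<\mu$ from Proposition 2. For all positive integers $j$ and $t$, the rules show in turn that
$$(\lambda^j,\mu^j),\qquad(1-\mu^j,\,1-\lambda^j),\qquad\big((1-\mu^j)^t,\,(1-\lambda^j)^t\big)$$
are admissible. Put $t=\lceil(\lambda\mu)^{-j/2}\rceil$ and let $j\to\infty$. Then $t\mu^j\to\infty$ and $t\lambda^j\to0$, so the last pair tends to $(0,1)$. Hence $(\theta,1-\theta)$ is admissible. Multiplying the high degree approximant by $\chi$ completes the proof. ■

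### 4.3 Several Functions at Once

For Boolean functions $h_1,\dots,h_r$ and $A\subseteq\{1,\dots,r\}$, write $h_A=\prod_{i\in A}h_i$.

**Proposition 4** *For all $r\ge1$, $\theta\in(0,1)$ and $\varepsilon>0$, there are $k$ and Boolean functions $h_1,\dots,h_r$ on $k$ bits such that, for every nonempty $A$, both $h_A$ and $\chi h_A$ are within $\varepsilon$ of polynomials of degree at most $\theta k$.*

**Proof** We use induction on $r$, starting from Proposition 3. To pass from $r$ to $r+1$, take $F$ on $m$ bits from Proposition 3, with parameters $(\theta/2,\varepsilon/2)$. Then take $h_1,\dots,h_r$ on $k$ bits from the induction hypothesis, with parameters $(\theta/2,\varepsilon')$. On $m$ blocks of $k$ bits, define
$$H_i=\prod_{j=1}^mh_i(x^j)\quad(i\le r),\qquad H_{r+1}=F\big(\chi(x^1),\dots,\chi(x^m)\big).$$
Every function that we must approximate has the form
$$G\big(\chi(x^1),\dots,\chi(x^m)\big)\prod_{j=1}^m e(x^j).$$
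If $H_{r+1}$ is absent from the product, then $G=1$ and $e\in\{h_A,\chi h_A\}$ for a nonempty $A\subseteq\{1,\dots,r\}$. If it is present, then $G\in\{F,\chi F\}$ and $e=h_A$, where $A$ may be empty.

In either case, $G$ is within $\varepsilon/2$ of some $\tilde G$ of degree at most $\theta m/2$, and $e$ is within $\varepsilon'$ of some $\tilde e$ of degree at most $\theta k/2$. Substituting both gives a polynomial of degree at most $\theta mk$. The block parities are independent and uniform, and $|e|=1$. By (2), the error is therefore at most
$$\varepsilon/2+\max|\tilde G|\,\big((1+\varepsilon')^m-1\big).$$
This is below $\varepsilon$ for small $\varepsilon'$. ■

### 4.4 Proof of Theorem 1

Subtracting a constant, we may assume that both means are zero. Average the quantile function of $S_y$ over $2^r$ equal intervals. These averages preserve the mean and converge in $L^p$ as $r\to\infty$. So, for some $r$, there are mean zero functions $\varphi_y:\{-1,1\}^r\to\mathbb R$ with $W_p(\varphi_y(U),S_y)\le\delta/2$, where $U$ is uniform.

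Since both means vanish, the expansion in monomials has the form
$$\varphi_y(u)=\sum_{A\ne\emptyset}(a_A+b_Ay)\prod_{i\in A}u_i .$$
Take $\mathbf h=(h_1,\dots,h_r)$ from Proposition 4, and substitute $u=\mathbf h(x)$ and $y=\chi(x)$. Replace each $h_A$ and each $\chi h_A$ by its approximant. This gives a polynomial $f$ of degree at most $\theta k$ with
$$\|f-\varphi_{\chi}(\mathbf h)\|_p\le\varepsilon\sum_{A\neq\emptyset}(|a_A|+|b_A|).$$
Conditioning on the value of $\chi$ increases this error by a factor of at most $2$.

The function $\chi$ is orthogonal to every polynomial of degree below $k$. Hence, for nonempty $A$,
$$|E[\chi h_A]|\le\varepsilon,\qquad|E[h_A]|=|E[\chi\cdot\chi h_A]|\le\varepsilon .$$
Also $E\chi=0$. So the distribution of $(\mathbf h,\chi)$ tends to the uniform distribution on $\{-1,1\}^{r+1}$ as $\varepsilon\to0$. The distribution of $f$ given $\chi=y$ therefore tends to that of $\varphi_y(U)$ in $W_p$, and a small $\varepsilon$ gives the claim.

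Finally, if $\theta k<1$, then $h_1$ is within $\varepsilon$ of a constant. Together with $|Eh_1|\le\varepsilon$, this gives $1=\|h_1\|_p\le3\varepsilon$. Thus $k\ge1/\theta$ once $\varepsilon<1/3$. ■

## 5. Connecting bPOE and Efficient Learning

In this section, we state the main result. Let $\mathcal P(Z,\delta)$ be the class of distributions, in all dimensions, for which some hyperplane with $w\ne0$ satisfies
$$W_p\left(\frac{-y(w^TX+b)}{\|w\|},\,Z\right)\le\delta .$$
A learner, and the exponent in its running time, may depend on all the fixed parameters, including $Z$ and $\delta$.

**Theorem 2** *Let $1\le p<2$, let $C\ge0$ be rational, and let $Z\in L^p$ have $E[Z]\le0$. Put $\beta=\bar p_{-C}(Z)$, and let $\varepsilon>0$.*

*(a) For sufficiently small $\delta>0$, the EC-SVM learner of Proposition 1 attains $\beta/2+\varepsilon$ on $\mathcal P(Z,\delta)$.*

*(b) For every $\delta>0$, no polynomial SQ learner attains $\beta/2-\varepsilon$ on $\mathcal P(Z,\delta)$. Under Assumption 1, no polynomial-time learner does.*

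The condition $E[Z]\le0$ only fixes an orientation, since reversing the hyperplane replaces $Z$ by $-Z$.

A loss distribution does not record differences between the two classes. The SVM remains optimal when these are specified too. Let $\mathcal P(S,Y,\delta)$ be the class of distributions for which some pair $(w^TX+b,\,y)$ is within $\delta$ of $(S,Y)$ in $W_p$ on $\mathbb R^2$.

**Theorem 3** *Let $1\le p<2$ and $C=0$, and let $(S,Y)\in\mathbb R\times\{-1,1\}$ have finite support. Put*
$$\beta=\min_{a,b\in\mathbb R}E[1-Y(aS+b)]^+ .$$
*Then both statements of Theorem 2 hold with $\mathcal P(S,Y,\delta)$ in place of $\mathcal P(Z,\delta)$.*

The proofs, given in Appendix A, split the data into two parts. The first has probability $\beta$, and in Theorem 2 it is the tail counted by bPOE. There, Theorem 1 allows the label to be a hidden parity while the hyperplane keeps approximately its prescribed distribution. An efficient learner then errs on about half of this part.

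## 6. Practical Considerations

In this section, we apply the theorems to the choice of a loss function and the use of kernels.

### 6.1 Non-Convex Losses

Call $\ell:\mathbb R\to[0,\infty)$ an *attainable bound* if, for every $\varepsilon>0$, some polynomial-time learner achieves
$$\operatorname{err}_0(h)\le\inf_{w,b}E\,\ell\big(y(w^TX+b)\big)+\varepsilon$$
with probability at least $2/3$ on every distribution. The learner need not minimize $\ell$ or return a hyperplane.

**Corollary 1** *Suppose that Assumption 1 holds. Let $\ell\ge0$ be continuous, with $\ell(t)=O(1+|t|^p)$ for some $1\le p<2$. Then $\ell$ is an attainable bound if and only if there is $a\in\mathbb R$ such that*
$$\ell(t)\ge\tfrac12[1-at]^+\quad\text{for all }t.\tag{3}$$

**Proof** Sufficiency follows from Proposition 1 with $C=0$. For necessity, we first claim that every finitely supported $M$ satisfies
$$E\,\ell(M)\ge\tfrac12\inf_{a\in\mathbb R}E[1-aM]^+ .\tag{4}$$
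Suppose not. Choose $\sigma=\pm1$ with $\sigma E[M]\ge0$, and let $Z=-\sigma M$. Property 1 gives $E\,\ell(M)<\bar p_0(Z)/2$.

Each member of $\mathcal P(Z,\delta)$ has a hyperplane whose margin $y(w^TX+b)$, after multiplication by $\sigma/\|w\|$, is within $\delta$ of $M$ in $W_p$. The assumptions on $\ell$ make its expectation continuous in $W_p$. For small $\delta$ and $\varepsilon$, the learner for $\ell$ therefore contradicts Theorem 2(b). This proves (4).

Now let $T\subset\mathbb R$ be finite and contain $\pm1$. The minimax theorem, applied to (4) over the distributions on $T$, gives
$$\inf_a\max_{t\in T}\big(\tfrac12[1-at]^+-\ell(t)\big)\le0 .$$
The maximum is continuous in $a$ and tends to infinity with $|a|$. So the values of $a$ that satisfy (3) on $T$ form a nonempty compact set. These sets have the finite intersection property, and a common point satisfies (3) everywhere. ■

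In particular, under Assumption 1, the bound $\frac12[1-t]^+$ cannot be lowered anywhere within this class of losses. If $\ell\le\frac12[1-t]^+$ satisfies (3), then $a=1$ and the two functions coincide. Even a slight flattening of the hinge at very negative margins gives a bound that is not attainable.

### 6.2 When Kernels Help

Some restriction on $p$ is necessary in both optimality theorems.

For Theorem 3, let $Y$ be uniform. Let $S=0$ when $Y=1$, and let $S$ be a uniform sign when $Y=-1$. Then $\beta=1$, while $Y(1-2S^2)=1$ always. If $p=2$, the quadratic $1-2(w^TX+b)^2$ has expected hinge loss $O(\delta)$. Proposition 1, applied to quadratic features, then attains $O(\delta)+\varepsilon$. The range $p<2$ in Theorem 3 is thus sharp.

For Theorem 2, take $C=0$, and let $Z=-1$ with probability $3/4$ and $Z=3$ otherwise. Again $\beta=1$. The odd cubic $(7t-t^3)/6$ equals one at both values of the margin $-Z$. If $p=3$, cubic features attain $O(\delta)+\varepsilon$ in the same way.

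The following table summarizes the best polynomial-time guarantee as $\delta\to0$, under Assumption 1.

| Information about the hyperplane | $1\le p<2$ | $2\le p<3$ | $p\ge3$ |
|---|---|---|---|
| Loss distribution | $\beta/2$ | not settled here | can be below $\beta/2$ |
| Joint distribution of score and label | $\beta/2$ | can be below $\beta/2$ | can be below $\beta/2$ |

## 7. Conclusion

In this paper, we have shown that the probability minimized by the soft margin SVM also measures the difficulty of the learning problem. When the loss distribution of a hyperplane is known approximately in $W_p$, with $1\le p<2$, half of its bPOE is attainable. No smaller guarantee is available to polynomial SQ learners or, under sparse parity hardness, to any polynomial-time learner. In this sense, the buffer in bPOE is a cost that efficient learners must pay whether or not they use a convex loss.

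Our lower bounds exclude every polynomial but give no explicit rate. We have not treated the non-convex range $C<0$, or determined the thresholds for $p\ge2$.

## Appendix A. Proofs for Theorems 2 and 3

### A.1 The Upper Bounds

For Theorem 2, Property 1 provides $a\ge0$ with $E[a(Z+C)+1]^+\le\beta+\varepsilon/2$. Take $\delta$ with $a\delta\le\varepsilon/2$, and scale the promised hyperplane to have $\|w\|=a$. Since $W_1\le W_p$, its expected loss in (1) is at most $\beta+\varepsilon$. Now apply Proposition 1 with $A=\lceil a\rceil$ and accuracy $\varepsilon/2$.

For Theorem 3, fix optimal $(a,b)$. The hinge losses at two points $(s,y)$ and $(S,Y)$ differ by at most
$$|a|\,|s-S|+|aS+b|\,|y-Y| .$$
As $S$ is bounded, some hyperplane has expected hinge loss at most $\beta+O(\delta)$. Proposition 1 again applies. ■

### A.2 The Hard Distributions

We may assume $\beta>0$. In each theorem we define numbers $m_1,m_{-1},m_0$, mean zero variables $S_1,S_{-1}$, and a *remainder* distribution on $\mathbb R\times\{-1,1\}$. The remainder is unused if $\beta=1$.

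*Theorem 2.* By Property 1, $Z$ is a mixture of a variable $Z_1$, with weight $\beta$, and a variable $Z_0$, where $E[Z_1]=-m$ and $0\le m\le C$. Indeed, if $-C>E[Z]$, take the upper tail and $m=C$. Otherwise $\beta=1$, and we take $m=-E[Z]$. Set
$$m_y=ym,\qquad m_0=0,\qquad S_y=-y(Z_1+m).$$
The remainder is the distribution of $(-yZ_0,\,y)$, where $y$ is an independent uniform sign.

*Theorem 3.* Linear programming duality gives a function $B=B(S,Y)\in[0,1]$ with
$$E[B]=\beta,\qquad E[BY]=0,\qquad E[BYS]=0 .$$
This is the dual SVM of Norton et al. (2017, Section 8) at $C=0$. Under the density $B/\beta$, the labels are balanced and both classes have the same mean score $m$. Set $m_1=m_{-1}=m_0=m$, and let $S_y$ be distributed as $S-m$ given $Y=y$ under this density. The remainder has density $(1-B)/(1-\beta)$.

In both cases, apply Theorem 1 to $S_1,S_{-1}$, with accuracy $\delta_1$ and parameter $\theta$, to obtain $k$ and $f$. For $x\in\{-1,1\}^d$, let $\phi(x)$ list all monomials of degree at most $\theta k$. For a set $I$ of $k$ coordinates and a positive integer $\Lambda$, define $\mathcal D_I$ as follows.

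- With probability $1-\beta$, draw $(s,y)$ from the remainder, and output $X=(s,0)$ with label $y$.
- With probability $\beta$, draw an $\eta$-noisy example $(x,y)$ of $\chi_I$, and output $X=(m_y,\Lambda\phi(x))$ with label $y$.

Since $\theta k\ge1$, the dimension satisfies $d\le n=O(d^{\theta k})$.

Let $b=0$ and $w=(1,\hat f/\Lambda)$, where $\hat f$ is the coefficient vector of $f(x_I)$. The score $w^TX$ equals $s$ in the first case and $m_y+f(x_I)$ in the second. If there were no noise, and if the conditional distributions of $f$ were exactly those of $S_y$, then $-yw^TX$ would be distributed as $Z$ in Theorem 2. Likewise, $(w^TX,y)$ would be distributed as $(S,Y)$ in Theorem 3.

We now fix the parameters, in the following order, so that the total deviation in $W_p$ is at most $\delta$.

1. Replace $\beta$, $m$ and the remainder by close approximations with finite binary descriptions. Call the new weight $\beta'$, and keep $\beta-\varepsilon\le\beta'\le1$ with $\beta'>0$. In Theorem 2, also keep $0\le m\le C$. The variables $S_y$ are unchanged.
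2. Choose $\delta_1$ small.
3. Choose a small rational $\eta>0$. Noise changes the label by $2\eta^{1/p}$ in $L^p$. It changes $yf$ by at most $2\eta^{1/p}(\max_y\|S_y\|_p+\delta_1)$.
4. Choose $\theta$ as required in Section A.3 or A.4. This determines $k$ and $f$. The first three choices do not depend on $\theta$.
5. Choose $\Lambda$ large. The norm $\|w\|$ then tends to one, uniformly in $d$ and $I$, so normalization has an arbitrarily small effect.

The features have bounded bit length. Thus, for large $d$, every $\mathcal D_I$ belongs to the class in the theorem.

For any classifier $h$, define $\tilde h(x)=h(m_0,\Lambda\phi(x))$. Moving the first coordinate from $m_y$ to $m_0$ is a perturbation of dual norm at most $C$. Hence
$$\operatorname{err}_C(h)\ge\beta'P(\tilde h(x)\ne y)=\frac{\beta'}2\Big(1-(1-2\eta)E[\tilde h\chi_I]\Big).$$
Since $\beta/2-\varepsilon\le(\beta'-\varepsilon)/2$, we conclude that
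$$\operatorname{err}_C(h)\le\beta/2-\varepsilon\quad\Longrightarrow\quad E[\tilde h\chi_I]\ge\varepsilon .\tag{5}$$

### A.3 Statistical Query Learners

We use the counting argument of Kearns (1998) and Blum et al. (1994). Suppose that the learner makes $n^s$ queries with tolerance $n^{-s}$, and choose $\theta<1/(3s)$.

On the parity part of $\mathcal D_I$, a query can be written as $\psi_0(x)+y\psi_1(x)$, where $|\psi_1|\le1$. Its expectation under $\mathcal D_I$ is therefore
$$c_\psi+\beta'(1-2\eta)E[\psi_1\chi_I],$$
where $c_\psi$ does not depend on $I$. By Parseval's identity, $c_\psi$ is a valid answer for all but at most $n^{2s}$ sets $I$. Let the oracle return $c_\psi$ whenever it is valid.

Fix the random bits of the learner, and run it with the answers $c_\psi$. For all but at most $n^{3s}$ sets $I$, this is its actual run on $\mathcal D_I$. By Parseval's identity again, its output satisfies $E[\tilde h\chi_I]\ge\varepsilon$ for at most $\varepsilon^{-2}$ sets. By (5), its success probability for a uniformly random $I$ is at most
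$$\big(n^{3s}+\varepsilon^{-2}\big)\Big/\binom dk .$$
This tends to zero as $d\to\infty$, because $n^{3s}=O(d^{3s\theta k})$. So the learner fails on some $\mathcal D_I$. ■

### A.4 Polynomial-Time Learners

Suppose that a learner attains $\beta/2-\varepsilon$, with training and evaluation time at most $n^s$. Noisy examples of $\chi_I$ can be converted into examples from $\mathcal D_I$ without knowledge of $I$. Run the learner on these, and apply Property 2 to $\tilde h$. By (5), the resulting list contains $I$ with probability at least $0.66$. A constant number of repetitions raises this to $0.9$.

The label has correlation $1-2\eta$ with $\chi_I$, and correlation zero with every other parity. Testing the listed sets on fresh examples therefore identifies $I$, with overall probability at least $2/3$.

Since $d\le n$, the total time is
$$O(n^{s+c_0})=O\big(d^{\theta(s+c_0)k}\big)$$
for an absolute constant $c_0$. The noise rate $\eta$, and hence the constant $c$ of Assumption 1, was fixed before $\theta$. Choose $\theta$ so small that $\theta(s+c_0)<c$ and that Assumption 1 applies to every $k\ge1/\theta$. The algorithm above then contradicts that assumption. ■
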